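# A Short Proof of the Learnability of Regular Ordered Term Trees from Membership Queries and One Positive Example

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regular ordered term tree is an ordered tree pattern whose variables may sit at internal positions, may have several child ports, and are substituted independently. Matsumoto, Suzuki, Shoudai, Uchida and Miyahara (2003) stated that, with at least two edge labels, such a pattern is exactly identifiable in polynomial time from one positive example of size $n$, using at most $n^2+n$ membership queries and at most $n$ restricted subset queries. We give a short, self-contained proof. It also shows that the subset queries are unnecessary: under the same assumptions, $(n-1)(n+4)/2$ membership queries suffice.

## 1 Introduction

An HTML or XML document can be viewed as an ordered tree with labeled edges. A *term tree* describes what a collection of such trees has in common. It is an ordered tree in which some edges are grouped into variables. Each variable connects a vertex to some consecutive children, called its *child ports*, and can be replaced by an arbitrary tree. We consider *regular* term trees, in which no variable label is repeated, and substitutions that keep child ports in left-to-right order. The class of regular term trees over a label set $\Lambda$ is written $\mathcal{OTT}_\Lambda$. Throughout, $|\Lambda|\ge 2$.

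In Angluin's query model [1], Matsumoto et al. [8, Theorem 1] stated that their algorithm *LEARN_OTT* identifies every target in $\mathcal{OTT}_\Lambda$ in polynomial time. It uses one positive example of size $n$, at most $n^2+n$ membership queries and at most $n$ restricted subset queries. For the subclass $z\mathcal{OTT}_\Lambda$, in which no variable hangs from a child port, they stated that the example and $n^2+2n$ membership queries suffice [8, Theorem 2].

The difficult part is to decide which neighboring child ports belong to one variable. *LEARN_OTT* does this by a sequence of language inclusion tests on a changing hypothesis. We treat each pair of neighbors separately: insert a new vertex above the two ports, and ask one membership query. The answer is interpreted by looking at a single lowest common ancestor. This identifies every target in $\mathcal{OTT}_\Lambda$ from the example and at most $(n-1)(n+4)/2$ membership queries (Theorem 1), which gives both bounds of [8] at once. The correctness of *LEARN_OTT* itself follows in a few lines (Theorem 2). No outside result is used.

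The first two steps of our algorithm are the procedure *CONTRACTION* of [8]. Learning string patterns from one example and queries was studied by Marron [4] and by Matsumoto and Shinohara [5]. Linear query bounds are now known for regular string patterns [7] and for a class of unordered tree patterns [3]. The idea of replacing subset queries by membership queries was used for first-order terms by Arimura, Ishizaka and Shinohara [2]. Suzuki et al. [9] learn term trees from positive data. As we recall, they also choose canonical representatives among term trees with equal languages, so we claim no novelty for Lemma 1. Finite unions of term trees are treated in [6].

The paper [8] contains no proofs. We know of no published proof of its theorems, and of no earlier removal of the subset queries for the whole class, although we have not had access to the full texts of [6, 9].

Sections 2 and 3 define term trees and the learning model. Section 4 contains the algorithm and the proofs.

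## 2 Preliminaries

Trees are finite, rooted and ordered, and are considered up to isomorphism. The size $|T|$ is the number of vertices. A vertex counts as lying *below* itself. We write the label of each edge on its lower endpoint, so a *ground tree* is a tree in which every non-root vertex has a label from $\Lambda$. Two ordered trees of the same shape correspond in exactly one way, and we give corresponding vertices the same name.

**Definition 1** A *variable* of a tree is a list $[u,v_1,\dots,v_\ell]$, with $\ell\ge1$, where $v_1,\dots,v_\ell$ are consecutive children of $u$. These children are its *child ports*. A *term tree* is a tree together with a set of variables, no two of which share a child port. The root and the child ports are unlabeled, and all other vertices have labels from $\Lambda$.

Variable labels are omitted because they are all distinct.

**Definition 2** A *substitution* $\theta$ chooses, for each variable $[u,v_1,\dots,v_\ell]$ of a term tree $t$, a ground tree $g$ with $\ell$ distinct designated non-root leaves. The *instance* $t\theta$ is formed by removing the edges from $u$ to the $v_i$, identifying the root of $g$ with $u$, and identifying the designated leaves, from left to right, with $v_1,\dots,v_\ell$. The children of the root of $g$ take the place of $v_1,\dots,v_\ell$ among the children of $u$, and each $v_i$ takes its label from $g$. The *language* $L_\Lambda(t)$ is the set of all instances of $t$.

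The left-to-right condition is tacit in [8]. Without it, the rules given there for ordering siblings can contradict each other.

If $T=t\theta$, each vertex $x$ of $t$ becomes a vertex $\varphi(x)$ of $T$. Definition 2 immediately gives the following property.

**(P)** The map $\varphi$ is injective, sends the root to the root, and sends leaves to leaves in the same left-to-right order. It preserves ancestry and the label of every labeled vertex.

A *port pair* is a pair $(v,v')$ of child ports such that $v'$ is the next sibling of $v$. It is *joined* if $v$ and $v'$ are child ports of the same variable, and *split* otherwise. Let $port(t)$ be $t$ with all its port pairs split. Then $t$ is determined by $port(t)$ and its set of joined pairs. Trees substituted for two neighboring variables can be glued at their roots and substituted for the joined variable. Hence:

**(J)** If $t'$ is obtained from $t$ by joining port pairs, then $L_\Lambda(t)\subseteq L_\Lambda(t')$.

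## 3 Learning model

An unknown *target* $t_*\in\mathcal{OTT}_\Lambda$ is fixed. The learner knows two distinct labels of $\Lambda$ and receives one *positive example*, that is, a member of $L_\Lambda(t_*)$.

A *membership query* asks whether a ground tree belongs to $L_\Lambda(t_*)$. A *restricted subset query* asks whether a term tree $r$ satisfies $L_\Lambda(r)\subseteq L_\Lambda(t_*)$. Both are answered only by yes or no. The learner *exactly identifies* $t_*$ if it halts with a term tree whose language is $L_\Lambda(t_*)$.

## 4 Learning using membership queries

A *skeleton* of a term tree $t$ is a ground tree obtained by labeling the child ports of $t$ arbitrarily and forgetting the variables. We use one operation to reach a skeleton of the target and another to test its port pairs.

**Definition 3** Let $s$ be a ground tree.

1. For a non-root vertex $z$, the *contraction* $s-z$ deletes $z$ and puts its children in its place, keeping their order and labels.
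2. Let $v,v'$ be consecutive children of $u$. The tree $test(s,v,v')$ has a new child $w$ of $u$ in their place, and $v,v'$ become the two children of $w$. The label of $w$ is chosen to differ from that of $u$. If $u$ is the root, any label is allowed.

> **Algorithm** *PAIR_TEST*
>
> *Given:* A membership oracle for $t_*$ and a positive example $s$.
>
> 1. While some non-root vertex $z$ satisfies $s-z\in L_\Lambda(t_*)$, replace $s$ by $s-z$.
> 2. For each non-root vertex $v$, query a copy of $s$ in which only the label of $v$ is changed. Form $r$ from $s$ by making each $v$ with answer yes the child port of a variable of its own.
> 3. For each port pair $(v,v')$ of $r$, join it if $test(s,v,v')\in L_\Lambda(t_*)$.
>
> *Output:* $r$.

Figure 1: Algorithm *PAIR_TEST*.

There is one situation in which joining a pair makes no difference. Call a term tree *reduced* if it has no split pair whose two vertices are the only children of a child port.

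**Lemma 1** *Every term tree has the same language as some reduced term tree.*

*Proof.* Suppose that the vertices of a split pair $(v,v')$ of $t$ are the only children of $u$, and that $u$ is a child port of a variable $h$. Let $t'$ be $t$ with this pair joined. Since $t'$ has fewer variables, it suffices by induction and (J) to show $L_\Lambda(t')\subseteq L_\Lambda(t)$.

Take an instance of $t'$ in which $f$ replaces $h$ and $g$ replaces $[u,v,v']$. Let $c$ be the lowest common ancestor of the leaves $v,v'$ in $g$. Divide the list of children of $c$ into two intervals, the left one leading to $v$ and the right one to $v'$. This cuts the subtree at $c$ into two trees rooted at $c$, which we substitute for $[u,v]$ and $[u,v']$. Attach the rest of $g$, in which $c$ is now a leaf, to $f$ at $u$, and designate $c$ instead of $u$. (If $c=u$, then $f$ is unchanged.) Substitute the result for $h$. Since $u$ has no other children, this produces the same ground tree as an instance of $t$. ∎

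The next lemma justifies Steps 1 and 2.

**Lemma 2** *Let $t$ be a term tree and $s\in L_\Lambda(t)$.*

1. *The tree $s$ is a skeleton of $t$ if and only if no contraction of $s$ is in $L_\Lambda(t)$.*
2. *If $s$ is a skeleton of $t$, changing the label of one non-root vertex $v$ gives a member of $L_\Lambda(t)$ if and only if $v$ is a child port.*

*Proof.* Call a vertex of a substituted tree *extra* if it is neither its root nor a designated leaf. The size of an instance is $|t|$ plus the number of extra vertices. A substituted tree with no extra vertex is a star, which merely labels the child ports. So no instance is smaller than $t$, and the instances of size $|t|$ are exactly the skeletons. This proves (2) and the "only if" part of (1).

If $s$ is not a skeleton, a substitution producing it has an extra vertex $z$. Contracting $z$ inside its substituted tree keeps the designated leaves and their order. Hence $s-z\in L_\Lambda(t)$. ∎

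The last lemma justifies Step 3.

**Lemma 3** *Let $s$ be a skeleton of a term tree $t$, let $(v,v')$ be a port pair of $t$, and let $T=test(s,v,v')$.*

1. *If the pair is joined, then $T\in L_\Lambda(t)$.*
2. *If the pair is split and $t$ is reduced, then $T\notin L_\Lambda(t)$.*

*Proof.* Let $u$ and $w$ be as in Definition 3.

(1) The skeleton $s$ arises by substituting stars. One of them has both $v$ and $v'$ as leaves. Inserting $w$ into that star gives $T$.

(2) Suppose that $T=t\theta$, with vertex map $\varphi$. The trees $t$ and $T$ have the same leaves in the same order, so $\varphi$ fixes every leaf by (P). Choose leaves $p$ below $v$ and $p'$ below $v'$. Since the pair is split, the paths from $\varphi(u)$ down to $\varphi(p)=p$ and $\varphi(p')=p'$ begin with edges of different substituted trees. Thus $\varphi(u)$ is the lowest common ancestor of $p$ and $p'$ in $T$, that is,
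$$\varphi(u)=w.$$

Now apply (P) again. As $w$ is not the root, neither is $u$. As the label of $w$ differs from that of $u$ in $s$, the vertex $u$ is unlabeled in $t$, so it is a child port. Finally, every leaf below $u$ in $t$ lies below $w$ in $T$, and hence below $v$ or $v'$. So $v$ and $v'$ are the only children of the child port $u$, which is impossible because $t$ is reduced. ∎

**Theorem 1** *Let $|\Lambda|\ge2$. Given one positive example of size $n$, PAIR_TEST exactly identifies any $t_*\in\mathcal{OTT}_\Lambda$ in polynomial time. It asks at most $(n-1)(n+4)/2\le n^2+n$ membership queries and no other queries.*

*Proof.* The answers and the goal depend only on $L_\Lambda(t_*)$, so by Lemma 1 we may assume that $t_*$ is reduced. By Lemma 2, Step 1 ends with a skeleton of $t_*$ and Step 2 constructs $port(t_*)$. By Lemma 3, Step 3 joins exactly the pairs that are joined in $t_*$. The output is therefore $t_*$.

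A round of Step 1 on a tree of size $k$ asks at most $k-1$ queries, and each size occurs at most once. So Step 1 asks at most $n(n-1)/2$ queries. Steps 2 and 3 ask at most $n-1$ each, which gives the stated total. Each query is formed by one local change to a tree of size at most $n$, so the running time is polynomial. ∎

Theorem 1 gives the bounds of both theorems of [8]. Since the first of them is phrased for the particular algorithm *LEARN_OTT*, we prove that form as well.

In our terminology, *LEARN_OTT* performs Steps 1 and 2 and then visits each port pair once, in breadth-first order. At each visit it forms $r'$ by joining that pair in its current hypothesis. It keeps the change exactly when a restricted subset query confirms $L_\Lambda(r')\subseteq L_\Lambda(t_*)$.

**Theorem 2** ([8, Theorem 1]) *Let $|\Lambda|\ge2$. Given one positive example of size $n$, LEARN_OTT exactly identifies any $t_*\in\mathcal{OTT}_\Lambda$ in polynomial time, with at most $n^2+n$ membership queries and at most $n$ restricted subset queries.*

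*Proof.* Again let $t_*$ be reduced. Steps 1 and 2 give a skeleton $s$ and $port(t_*)$. We show by induction on the visits that a pair is accepted exactly when it is joined in $t_*$.

If the current pair $(v,v')$ is joined in $t_*$, then so is every joined pair of $r'$, and the answer is yes by (J). If it is split in $t_*$, note that $s$ is also a skeleton of $r'$. Lemma 3 gives $test(s,v,v')\in L_\Lambda(r')\setminus L_\Lambda(t_*)$, so the answer is no.

Hence the output is $t_*$. The bounds follow as in Theorem 1, with the at most $n-1$ queries of Step 3 now being subset queries. ∎

## 5 Conclusions

With at least two edge labels, every regular ordered term tree is learnable in polynomial time from one positive example and membership queries alone. For a reduced target, one query decides each port pair, independently of the others. The same fact proves the correctness of *LEARN_OTT*.

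Only the contraction step can use more than linearly many queries. A way to find a skeleton with linearly many queries, in the spirit of [3, 7], would therefore give a linear bound for all of $\mathcal{OTT}_\Lambda$.
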